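# A Short Proof of the Wakatsuki–Tomita–Yamada Theorem on Extending Classes of Languages Identifiable in the Limit from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal{C}(\mathcal{L},\mathcal{X})$ be the class obtained by encoding the languages of a class $\mathcal{L}$ with the finite codes of a class $\mathcal{X}$. Wakatsuki, Tomita and Yamada showed that it is identifiable in the limit from positive data if $\mathcal{L}$ is identifiable and closed under inverse coding morphism, and coarsest codes in $\mathcal{X}$ are identifiable. Their proof assumes that enough symbols are available to name the words of a coarsest code. Under the same assumptions, we prove the theorem with a two-step algorithm and a three-paragraph argument that needs no auxiliary lemma. We also give short proofs of their polynomial time applications, and show that the assumption on symbols cannot be dropped.

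## 1 Introduction

The theory of identification in the limit begins with Gold [6], who found that positive data do not suffice even for the regular languages. Angluin characterized the identifiable indexed families [1] and gave algorithms for the $k$-reversible languages [2]. Notions of polynomial time identification were later formulated by Pitt [10] and Yokomori [13].

One way to enlarge an identifiable class is to replace the symbols of its languages by the words of an unknown code. Yokomori's strictly deterministic automata [13] arise in this way from the Szilard languages studied by Mäkinen [8]. Related classes were treated by Emerald, Subramanian and Thomas [4] and by Kobayashi and Yokomori [7]. Wakatsuki, Tomita and Yamada [11] gave a general sufficient condition for such an extension to be identifiable. A conference version appeared as [12]; our comparisons refer to the text of [11].

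The proof in [11] rests on four lemmas and two results on codes from [3]. It analyzes an incremental algorithm with separate branches for empty examples, for a changed code and for an unchanged code.

In this paper, we give a shorter proof of that theorem, under the same assumptions (Section 3). Two observations account for the saving.

1. If the two given algorithms are treated as functions of finite sequences, they can simply be composed. No state has to be maintained or rebuilt.
2. All that matters about the learned code $Y$ is that $T\subseteq Y^*\subseteq X^*$, where $T$ is the target and $X$ its true code. Once the words of $X$ are read as symbols, this is exactly the hypothesis of the closure condition. Neither the uniqueness of coarsest codes nor the transfer of codes along morphisms is needed.

The plan of learning a code and then learning the decoded language is that of [11], following [13]. Our morphism $\gamma$ is the $\psi$ of [11, Lemma 4]. Our contribution is to show that the rest of the apparatus can be removed. The resulting proof also applies to arbitrary identification algorithms. In [11], the algorithm for $\mathcal{L}$ is written so as to test membership and retain consistent conjectures, and the one for $\mathcal{X}$ so as to return the coarsest code of every sample.

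The proof of the main theorem is complete at the end of Section 4.1. The remaining sections concern efficiency and examples.

## 2 Definitions

### 2.1 Basic Definitions and Notation

We write $\varepsilon$ for the empty string and $\mathrm{alph}(L)$ for the set of symbols occurring in a language $L$.

A *code* is a finite set $X$ of nonempty strings such that each string of $X^*$ has only one factorization into words of $X$. Suppose that a morphism $\alpha$ maps a finite alphabet $\Gamma$ bijectively onto $X$. The strings over $\Gamma$ are then names for factorizations. So $X$ is a code exactly when $\alpha$ is injective, that is, when $\alpha:\Gamma^*\to X^*$ is an isomorphism. Such an $\alpha$ is called a *coding morphism*.

### 2.2 Identification in the Limit from Positive Data

A *positive presentation* of a nonempty language $T$ is an infinite sequence $w_1,w_2,\ldots$ whose set of terms is $T$. An algorithm $\mathcal{A}$ *identifies* $T$ if, on each such sequence, its conjectures $\mathcal{A}(w_1,\ldots,w_i)$ are eventually equal to one representation $r$ with $L(r)=T$. A class is *identifiable in the limit from positive data* if one algorithm identifies all its nonempty members.

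As is standard (see [9]), we may suppose that an algorithm answers on every finite sequence. On $w_1,\ldots,w_i$, run it for $i$ steps and return its latest conjecture, or a fixed one if there is none. This preserves every limit.

An *implicit error* occurs at step $i$ if the $i$-th conjecture does not contain $w_{i+1}$. Let $n$ be the size of a representation of the target. Identification is in *polynomial time* [13] if the $i$-th update takes time polynomial in $n$ and $\sum_{j\le i}|w_j|$, and the number of implicit errors is polynomial in $n$ and the length $l$ of the longest example read.

## 3 Language Classes Extended by Using Codes

The definitions and conditions below are those of [11]. Let $\Sigma$ be a finite alphabet, and let $\mathcal{X}$ be a class of finite subsets of $\Sigma^+$. Let $\Delta=\{a_1,a_2,\ldots\}$ be a finite or infinite supply of symbols, and let $\mathcal{L}$ be a class of languages over finite subsets of $\Delta$.

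**Definition 1.** The class $\mathcal{C}(\mathcal{L},\mathcal{X})$ consists of the languages $\alpha(L)$, where $L\in\mathcal{L}$ and $\alpha$ is a morphism on $\mathrm{alph}(L)^*$ that maps $\mathrm{alph}(L)$ bijectively onto a member of $\mathcal{X}$. □

**Definition 2.** A code $Y\in\mathcal{X}$ is *coarsest* for $S\subseteq\Sigma^*$ if $S\subseteq Y^*$, and $Y\subseteq X^*$ whenever $X\in\mathcal{X}$ and $S\subseteq X^*$. □

**Condition 1.**

1. $\mathcal{L}$ is *closed under inverse coding morphism*: if $L\in\mathcal{L}$ lies in the image of a coding morphism $\gamma:\Gamma^*\to\Delta^*$ with $\Gamma\subseteq\Delta$, then $\gamma^{-1}(L)\in\mathcal{L}$.
2. Some algorithm $\mathcal{A}_{\mathcal{L}}$ identifies $\mathcal{L}$ in the limit from positive data. □

**Condition 2.**

1. Every member of $\mathcal{X}$ is a code.
2. Some algorithm $\mathcal{A}_{\mathcal{X}}$, with conjectures in $\mathcal{X}$, converges to a coarsest code for $S$ on every positive presentation of every nonempty $S$ such that $S\subseteq X^+$ for some $X\in\mathcal{X}$. □

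**Convention.** If $T\in\mathcal{C}(\mathcal{L},\mathcal{X})$ contains a nonempty string, a coarsest code for $T$ has at most $|\Delta|$ words. □

The Convention is the assumption "$\Sigma'\subseteq\Sigma$" made just before Lemma 4 in [11]. It is automatic when $\Delta$ is infinite. Example 1 in Section 5 shows that the theorem is false without it.

For a code $Y$ with $|Y|\le|\Delta|$, let $\beta_Y$ be the coding morphism on $\{a_1,\ldots,a_{|Y|}\}^*$ that sends $a_j$ to the $j$-th word of $Y$ in lexicographic order. For $w\in\Sigma^*$, a finite search decides whether $w\in Y^*$ and, if so, finds $\beta_Y^{-1}(w)$. As in [11], a conjecture is a pair $(r,Y)$, and it represents the image of $L(r)$ under $\beta_Y$.

## 4 Identification Algorithm

**Identification Algorithm $\mathcal{A}$**

**Input:** examples $w_1,\ldots,w_i$.

1. If all examples are empty, let $Y:=\emptyset$. Otherwise, let $Y$ be the conjecture of $\mathcal{A}_{\mathcal{X}}$ on $w_1,\ldots,w_i$ with each $\varepsilon$ replaced by the first nonempty example.
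2. Output
$$\bigl(\mathcal{A}_{\mathcal{L}}(\beta_Y^{-1}(w_1),\ldots,\beta_Y^{-1}(w_i)),\ Y\bigr),$$
or a fixed pair if $\beta_Y$ or some $\beta_Y^{-1}(w_j)$ is undefined.

### 4.1 Correctness of the Identification Algorithm

Let $w_1,w_2,\ldots$ be a positive presentation of $T=\alpha(L)$, where $L\in\mathcal{L}$ and $\alpha$ maps $\mathrm{alph}(L)$ bijectively onto $X\in\mathcal{X}$.

*The code converges.* From some stage on, Step 1 returns a fixed code $Y$ with
$$T\subseteq Y^*\subseteq X^*. \tag{1}$$
If $T=\{\varepsilon\}$, this holds with $Y=\emptyset$. Otherwise $\mathcal{A}_{\mathcal{X}}$ is reading a positive presentation of $T-\{\varepsilon\}\subseteq X^+$, and (1) follows from Condition 2 and Definition 2. By the Convention, $\beta=\beta_Y$ is defined.

*The decoded target is in $\mathcal{L}$.* The map $\alpha$ is an isomorphism onto $X^*$, and the image of $\beta$ is $Y^*\subseteq X^*$. So $\gamma=\alpha^{-1}\circ\beta$ is a coding morphism. Its image $\alpha^{-1}(Y^*)$ contains $\alpha^{-1}(T)=L$ by (1). Hence Condition 1(1) gives
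$$\beta^{-1}(T)=\gamma^{-1}(L)\in\mathcal{L}.$$

*The conjecture converges.* Once $Y$ is fixed, Step 2 applies $\mathcal{A}_{\mathcal{L}}$ to the initial segments of $\beta^{-1}(w_1),\beta^{-1}(w_2),\ldots$, which is a positive presentation of $\beta^{-1}(T)$. By Condition 1(2), the output converges to a pair $(r,Y)$ with $L(r)=\beta^{-1}(T)$. This pair represents $\beta(\beta^{-1}(T))$, which equals $T$ by (1).

This proves the main theorem.

**Theorem 1** ([11, Theorem 1]). Under Conditions 1 and 2 and the Convention, $\mathcal{A}$ identifies $\mathcal{C}(\mathcal{L},\mathcal{X})$ in the limit from positive data. □

### 4.2 Time Analysis of the Identification Algorithm

For this subsection, suppose that $\mathcal{A}_{\mathcal{L}}$ and $\mathcal{A}_{\mathcal{X}}$ always halt and depend only on the set of examples. Suppose also that the code $Y$ of Step 1 always satisfies $|Y|\le|\Delta|$ and $w_1,\ldots,w_i\in Y^*$.

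**[Update time]** The algorithm need only store the set of examples. An update consists of one call to each given algorithm and the decoding of this set. Decoding takes polynomial time, by dynamic programming over prefixes.

**[Implicit errors]** Suppose that the code changes at most $c$ times, and that $\mathcal{A}_{\mathcal{L}}$ makes at most $e$ implicit errors on each decoded sequence. The steps at which the code changes contribute at most $c$ errors. The other steps form at most $c+1$ intervals, each with a constant code $Y$. Within an interval, every error of $\mathcal{A}$ is an error of $\mathcal{A}_{\mathcal{L}}$ on the sequence decoded by $\beta_Y$. So the total number of errors is at most
$$c+(c+1)e. \tag{2}$$

## 5 Examples of Applications

We now recover Theorem 2 of [11]. Transition functions of deterministic finite automata may be partial.

**Definition 3.** The class $\mathcal{RSR}$ consists of the languages accepted by deterministic finite automata in which each symbol labels at most one transition. For $k\ge1$, the class $\mathcal{DR}_k$ consists of the languages accepted by deterministic finite automata in which any two paths with the same label of length $k$ end in the same state. □

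**Definition 4.** The class $\mathcal{SP}$ of *strict prefix codes* consists of the subsets of $\Sigma^+$ whose words have pairwise different first symbols. The class $\mathcal{SS}$ of *strict suffix codes* is defined likewise with last symbols. □

These sets are codes with at most $|\Sigma|$ words, so the Convention holds if $|\Delta|\ge|\Sigma|$. The algorithms in the next two lemmas are versions of known ones: see Mäkinen [8] for $\mathcal{RSR}$, García and Vidal [5] for the construction used for $\mathcal{DR}_k$, and Yokomori [13] for $\mathcal{SP}$.

**Lemma 1.** Fix $k\geq 1$, taking $k=1$ for $\mathcal{RSR}$. The classes $\mathcal{RSR}$ and $\mathcal{DR}_k$ satisfy Condition 1. Their algorithms depend only on the set of examples, update in polynomial time, and make at most $(m+1)^{k+1}$ implicit errors on any sequence over $m$ symbols.

*Proof:* Take an automaton of the required type for $L$, with transition function $\delta$, and a coding morphism $\gamma$. Setting $\delta'(q,a)=\delta(q,\gamma(a))$ gives an automaton for $\gamma^{-1}(L)$. Each $\gamma(a)$ is nonempty. For $\mathcal{RSR}$, its first symbol determines the source of an $a$-transition. For $\mathcal{DR}_k$, the last $k$ symbols of $\gamma(u)$ determine the end of a path with label $u$, where $|u|=k$. This proves closure.

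For a sample $S$, let $F$ be the set of factors of length $k+1$ of the strings $\#^kw\#$ with $w\in S$, where $\#$ is a new symbol. From $F$ we build an automaton $M_F$ of the required type that accepts $S$. We check that $L(M_F)\subseteq L(M)$ for every automaton $M$ of that type accepting $S$.

For $\mathcal{RSR}$, take an initial state $t_\#$ and, for each symbol $a$ of $S$, an $a$-transition $s_a\to t_a$. Make $t_a$ final for each $a\#\in F$, and merge $t_a$ with $s_b$ for each $ab\in F$ with $b\ne\#$. In both rules $a$ may be $\#$. These transitions, final states and merges are all forced in $M$, which gives the inclusion.

For $\mathcal{DR}_k$, let $\sigma(x)$ denote the last $k$ symbols of $\#^kx$. The states are the strings $\sigma(x)$ for prefixes $x$ of examples, and $\#^k$ is initial. A state $u$ is final if $u\#\in F$. For $a\neq\#$, it has an $a$-transition to the last $k$ symbols of $ua$ if $ua\in F$. Two strings that $M$ can read and that have the same value of $\sigma$ lead $M$ to the same state. Every transition and final state of $M_F$ comes from an example. So, by induction on length, $M$ reads every string that $M_F$ reads and accepts every string that $M_F$ accepts.

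The algorithm conjectures $M_F$. The set $F$ only grows, it grows at each implicit error, and it has at most $(m+1)^{k+1}$ elements. On a presentation of a target, the final conjecture contains all examples and is contained in the target, so it is correct. □

**Lemma 2.** The classes $\mathcal{SP}$ and $\mathcal{SS}$ satisfy Condition 2. Their algorithms compute a coarsest code for the set of examples in polynomial time. On examples of length at most $l$ over $s$ symbols, the code changes at most $sl$ times.

*Proof:* By reversal, it suffices to treat $\mathcal{SP}$. Start with the sample $Z:=S\subseteq\Sigma^+$. While $Z$ has two different words $u,v$ with the same first symbol, choose the least such pair and write $u=pu'$ and $v=pv'$, with $p$ their longest common prefix. Replace $u,v$ by the nonempty strings among $p,u',v'$. The total length decreases, so this ends in polynomial time with $Z\in\mathcal{SP}$ and $S\subseteq Z^*$.

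Suppose that $u,v\in X^*$ with $X\in\mathcal{SP}$. Their factorizations agree until one ends or the next words have different first symbols. The common part is therefore $p$, and $p,u',v'\in X^*$. Thus each replacement preserves $Z\subseteq X^*$, and the result is coarsest for $S$.

Successive conjectures $Y,Y'$ satisfy $Y\subseteq Y'^*$. So each word of $Y$ has as a prefix the word of $Y'$ with the same first symbol. A change therefore introduces a first symbol or shortens a word. Since all these words are factors of examples, we obtain both the bound $sl$ and convergence. The limit is coarsest for every sufficiently long initial sample, and hence for the whole presented set. □

For these classes, the number $s$ of symbols in the target is at most $n$, and every conjectured code has at most $s$ words. By (2), the number of implicit errors is at most $sl+(sl+1)(s+1)^{k+1}$.

Finally, let $a,b\in\Sigma$ be different symbols, and consider
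$$T_1=\{a,ab\}^*\in\mathcal{C}(\mathcal{RSR},\mathcal{SS}),\qquad T_2=\{a,ba\}^*\in\mathcal{C}(\mathcal{RSR},\mathcal{SP}).$$
A strict prefix code whose star contains $T_1$ must contain $a$ and $b$. So must a strict suffix code whose star contains $T_2$. If either language belonged to the other class, it would therefore be accepted by an automaton with at most one transition per symbol. Since $aa$ is accepted, the $a$-transition would be a loop. Deleting $a$ from $ab$ or $ba$ would then show that $b$ is accepted, which is false. Together with Theorem 1 and Section 4.2, this gives the following.

**Theorem 2** (cf. [11, Theorem 2]). Let $|\Delta|\ge|\Sigma|$ and fix $k\ge1$. For $\mathcal{L}\in\{\mathcal{RSR},\mathcal{DR}_k\}$ and $\mathcal{X}\in\{\mathcal{SP},\mathcal{SS}\}$, the class $\mathcal{C}(\mathcal{L},\mathcal{X})$ is polynomial time identifiable in the limit from positive data. If $|\Sigma|\ge2$, the classes $\mathcal{C}(\mathcal{RSR},\mathcal{SP})$ and $\mathcal{C}(\mathcal{RSR},\mathcal{SS})$ are incomparable. □

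Our last example shows that the Convention cannot be removed from Theorem 1.

**Example 1.** Let $\Sigma=\Delta$ have 8 symbols, and let $U,V,W\subseteq\Sigma$ be disjoint sets of sizes $2,2,3$. Let $\mathcal{X}$ consist of the three prefix codes
$$X=UV\cup W,\qquad X'=U\cup VW,\qquad Y=UVW,$$
which have 7, 8 and 12 words. We have $X^*\cap X'^*=Y^*$. So Condition 2 holds: conjecture the first of $Y,X,X'$ whose star contains the examples.

With $P,Q$ ranging over disjoint subsets of $\Delta$, let $\mathcal{L}$ consist of

- the languages $(PQ)^+$ with $(|P|,|Q|)=(4,3)$, and
- the languages $\bigcup_{t=1}^{n}(PQ)^t$ with $(|P|,|Q|)=(2,6)$ and $n\ge1$.

This class is identifiable. In the limit, the symbols at odd and even positions reveal $P$ and $Q$, and in the second case the longest example reveals $n$.

To check closure, let $Z$ be a code with $PQ\subseteq Z^*$, containing exactly $i$ symbols of $P$ and $j$ symbols of $Q$. It must contain the $12-ij$ words of $PQ$ that these symbols do not generate. Hence
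$$|Z|\ge i+j+12-ij=13-(i-1)(j-1).$$
Thus $|Z|\le8$ forces $P\cup Q\subseteq Z$, and decoding merely renames symbols. So Condition 1 holds.

However, $\mathcal{C}(\mathcal{L},\mathcal{X})$ contains $Y^+$, through $X$, and every $\bigcup_{t=1}^{n}Y^t$, through $X'$. By Gold's argument [6] (see also [9]), a class containing an infinite strictly increasing chain of languages and its union is not identifiable in the limit from positive data. □

## 6 Conclusions

The theorem of Wakatsuki, Tomita and Yamada follows from the inclusions $T\subseteq Y^*\subseteq X^*$ and one application of the closure condition. The algorithm is the composition of the two given algorithms, and it is efficient enough to yield the polynomial time applications of [11]. The assumption that there are enough symbols to name a coarsest code, used in both proofs, cannot be omitted.

## References

[1] Angluin, D., *Inductive inference of formal languages from positive data*, Inform. and Control **45** (1980), 117–135.

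[2] Angluin, D., *Inference of reversible languages*, J. ACM **29** (1982), 741–765.

[3] Berstel, J. and D. Perrin, "Theory of Codes", Academic Press, 1985.

[4] Emerald, J. D., K. G. Subramanian and D. G. Thomas, *Learning code regular and code linear languages*, ICGI'96, LNAI **1147** (1996).

[5] García, P. and E. Vidal, *Inference of k-testable languages in the strict sense and application to syntactic pattern recognition*, IEEE Trans. Pattern Anal. Mach. Intell. **12** (1990), 920–925.

[6] Gold, E. M., *Language identification in the limit*, Inform. and Control **10** (1967), 447–474.

[7] Kobayashi, S. and T. Yokomori, *Identifiability of subspaces and homomorphic images of zero-reversible languages*, ALT'97, LNAI **1316** (1997), 48–61.

[8] Mäkinen, E., *The grammatical inference problem for the Szilard languages of linear grammars*, Inform. Process. Lett. **36** (1990), 203–206.

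[9] Osherson, D. N., M. Stob and S. Weinstein, "Systems That Learn", MIT Press, 1986.

[10] Pitt, L., *Inductive inference, DFAs, and computational complexity*, Proc. 2nd Workshop on Analogical and Inductive Inference, LNAI **397** (1989), 18–44.

[11] Wakatsuki, M., E. Tomita and G. Yamada, *A unified algorithm for extending classes of languages identifiable in the limit from positive data*, IPSJ SIG Technical Report 2005-AL-102 (2005), 1–8.

[12] Wakatsuki, M., E. Tomita and G. Yamada, *A unified algorithm for extending classes of languages identifiable in the limit from positive data*, ICGI 2006, LNAI **4201** (2006).

[13] Yokomori, T., *On polynomial-time learnability in the limit of strictly deterministic automata*, Machine Learning **19** (1995), 153–179.
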